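# Partial Cleaning of Independent Data: Budget vs. Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Sintos, Agarwal and Yang studied which uncertain values to clean, under a budget, so as to minimize the expected variance of a query. They left open the case in which cleaning only reduces uncertainty. We study this case for $n$ independent objects, each with a menu of arbitrary, possibly incomparable cleaning procedures, and an arbitrary square-integrable query.

Given an oracle for expected variance, we show that $t$ times the budget suffices, for every integer $t\ge1$, to come within a factor $(1+\epsilon)n^{1/t}$ of the best plan that uses at most one procedure per object. For every constant $t$, the exponent $1/t$ is optimal under the Hypergraph Dense vs. Random conjecture. A budget factor $O(\epsilon^{-1}\log n)$ gives ratio $1+\epsilon$. A factor $(\log n)^{1-\gamma}$ gives no constant ratio unless NP has randomized quasi-polynomial algorithms.

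For bounded queries and explicitly given, conditionally independent procedures, we need no oracle. We then compete with all plans, up to a constant factor and a small additive error, using a polylogarithmically larger budget. The method also applies to Tucker approximation of order-$n$ tensors: multiplying the ranks by $t$ lowers the classical squared-error factor from $n$ to $n^{1/t}$.

## 1 Introduction

A fact-checker can seldom pay to learn a number exactly. More often, several imperfect checks are available, and each reveals something different.

**Example 1.** A claim compares crime counts across cities and years. For each count, one can ask the agency for a rough range, audit a sample of reports, recount one category of offense, or consult hospital records. None of these checks dominates the others. The range may settle whether the count exceeds a threshold, while the audit is better for estimating a trend. Which check is useful for one count also depends on the checks chosen for the other counts.

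Sintos, Agarwal and Yang [17] formalized the choice of data to clean as the problem MinVar: minimize the expected variance of a query $f$ after cleaning, subject to a budget. In their model, cleaning reveals a value exactly. They proved that for independent values the objective is submodular for every $f$, and derived approximation algorithms from this fact. For instance, with unit costs, twice the budget gives at most twice the optimal variance. Their paper ends by asking about cleaning that removes only part of the uncertainty.

Submodularity does not survive this change.

**Example 2.** Let $X_1,X_2$ be independent uniform signs and $f=X_1X_2$. Procedures $a$ and $a'$ both reveal $X_1$, and $b$ reveals $X_2$. Adding $a$ to the plans $\varnothing\subset\{b\}\subset\{b,a'\}$ lowers the expected variance by $0$, $1$ and $0$, respectively. The objective is neither submodular nor supermodular.

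**Our contributions.** All results assume that different objects are independent.

- **An algorithm for arbitrary queries and menus** (Theorem 3.4). Suppose expected variances can be computed, as the general algorithm of [17] also requires. With $t$ times the budget, we come within $(1+\epsilon)n^{1/t}$ of the best plan that picks at most one menu item per object. If $f$ is a sum of terms that each read at most $d$ objects, $d$ replaces $n$. The claim-quality measures of [17] have this form.

- **Matching conditional lower bounds** (Theorems 4.2 and 4.3). Under the Hypergraph Dense vs. Random conjecture, the optimal exponent for a constant budget factor $\tau\ge1$ is exactly $1/\lfloor\tau\rfloor$. So twice the budget yields a ratio of about $\sqrt n$, compared with $2$ for exact cleaning. Under a standard worst-case assumption, a constant ratio needs a budget factor of $(\log n)^{1-o(1)}$.

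- **Many noisy sources per object** (Theorem 3.7). Suppose $|f|\le1$, each value has at most $V$ possibilities, and the procedures are conditionally independent given the values, with known likelihood tables. Using only evaluations of $f$, we get at most $33$ times the optimum over all plans, plus $\delta$. The budget factor is $O(\log^4(nV/\delta))$.

- **Tucker approximation** (Theorem 3.9). For a tensor of order $n$, the higher-order SVD has squared error at most $n$ times the optimum [5], and this bound is tight for that algorithm [7]. With ranks $t$ times larger, we obtain the factor $n^{1/t}$ deterministically.

The algorithm works in rounds. The projections associated with different procedures need not commute, so no single orthogonal decomposition of $f$ describes all plans. One decomposition does describe the increasing sequence of plans that the algorithm builds. In it, every component of $f$ has a shrinking set of unresolved objects. Each round minimizes the weighted fraction of these objects that remain unresolved, which is a knapsack problem. The fractions multiply across rounds, and the inequality of arithmetic and geometric means gives $n^{1/t}$.

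## 2 Model

### 2.1 Problem Definition

There are $n\ge2$ objects. Object $i$ has a random true value $X_i$ and a finite *menu* $M_i$ of procedures, and the menus are disjoint. Procedure $a\in M_i$ costs $c_a>0$ and produces a random output $Y_a$. We assume that the tuples
$$Z_i=(X_i,(Y_a)_{a\in M_i}),\qquad i\in[n],$$
are mutually independent. The joint law within a tuple is arbitrary.

The query $f=f(X_1,\dots,X_n)$ is square-integrable. It has *order at most $d$* if it is a sum of square-integrable terms, each depending on at most $d$ objects. Every query has order at most $n$.

A *plan* is a set $T$ of procedures. Its cost is $c(T)=\sum_{a\in T}c_a$, its outputs are $Y_T$, and $T_i=T\cap M_i$. The objective is
$$\mathsf{EV}(T)=\mathbf E\big[\mathbf{Var}[f\mid Y_T]\big].$$

A plan is *simple* if $|T_i|\le1$ for all $i$. Given a budget $C$, let $\mathrm{OPT}$ be the minimum of $\mathsf{EV}$ over simple plans of cost at most $C$. Let $\mathrm{OPT}^*$ be the minimum over all plans of cost at most $C$. Our algorithms may return plans that are not simple.

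**Discussion.** MinVar is the case in which each menu contains one procedure, with output $X_i$. A menu item may be a bundle of checks. If all bundles are listed at their total cost, then $\mathrm{OPT}=\mathrm{OPT}^*$. This takes polynomial space when each object has $O(\log n)$ checks. Section 3.3 treats objects with many checks.

The *variance oracle* takes a plan $T$ and a set $S\subseteq[n]$ and returns
$$\mathsf{EV}_S(T)=\mathbf E\big[\mathbf{Var}[f\mid Y_T,\ (X_j)_{j\notin S}]\big].$$
This is the objective value that would result if the objects outside $S$ were also cleaned exactly. It is a calculation on the prior, and involves no actual cleaning.

### 2.2 Application in Fact Checking

In [17], a claim is assessed against perturbations $q_1,\dots,q_m$, each of which reads at most $W$ objects. Fairness, uniqueness and robustness are measured by *bias*, *duplicity* and *fragility*. Each of these is a sum over $j$ of a function of $q_j(X)$, so each has order at most $W$.

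## 3 Algorithms

We first introduce a score that is additive over objects and bounds the objective in both directions. We then minimize it for explicit menus, for conditionally independent sources, and for subspaces. Proofs are in Appendices A.1–A.3.

### 3.1 An Additive Score

Let $P_i^T$ denote conditional expectation given $Y_{T_i}$ and all $Z_j$ with $j\ne i$. By independence, it is an orthogonal projection acting on the $i$-th factor of $\bigotimes_jL^2(Z_j)$. We use three facts.

- **(P1)** $P_i^T$ depends on $T$ only through $T_i$, and it commutes with $P_j^{T'}$ whenever $j\ne i$.
- **(P2)** If $T\subseteq T'$, the range of $P_i^T$ is contained in the range of $P_i^{T'}$.
- **(P3)** $\mathsf{EV}_S(T)=\|f\|^2-\|\prod_{i\in S}P_i^Tf\|^2$, and $\mathsf{EV}=\mathsf{EV}_{[n]}$.

For (P3), note that $\prod_{i\in S}P_i^Tf$ depends on $Z_j$, for $j\notin S$, only through $X_j$.

Fix an ordering $\pi$ of the objects. Let $S$ be the set of objects that precede $i$, and put $P^T_{<i}=\prod_{j\in S}P_j^T$. For a current plan $T$ and a proposed addition $U$, define
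$$\sigma_i^\pi(T,U)=\big\|(I-P_i^{T\cup U})P_{<i}^Tf\big\|^2=\mathsf{EV}_{S\cup\{i\}}(T\cup U_i)-\mathsf{EV}_S(T).\tag{1}$$
Given a distribution $\Pi$ on orderings, the *score* of $U$ is
$$\sigma(T,U)=\sum_i\sigma_i(T,U),\qquad \sigma_i(T,U)=\mathbf E_{\pi\sim\Pi}\,\sigma_i^\pi(T,U).$$
The $i$-th term depends on $U$ only through $U_i$. Also, $\sigma(T,U)=\sigma(T,T\cup U)$.

Call $\Pi$ *$\theta$-fair* if, for all $i\in A\subseteq[n]$, object $i$ comes first in $A$ with probability at least $\theta/|A|$. The uniform distribution is $1$-fair.

The first lemma is a version of the Efron–Stein decomposition [6] along a chain of plans.

**Lemma 3.1.** *Let $f$ have order at most $d$, and let $\varnothing=T^0\subseteq\dots\subseteq T^t$ be plans. There is a finite measure $\mu$ on chains $[n]\supseteq A_0\supseteq\dots\supseteq A_t$ with the following properties.*

*(a) $\mathsf{EV}(T^s)=\mu(A_s\neq\varnothing)$ for all $s\le t$.*

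*(b) For every ordering $\pi$ and every $s<t$,*
$$\sum_i\sigma_i^\pi(T^s,T^{s+1})=\mu\big(A_s\ne\varnothing\text{ and the $\pi$-first element of }A_s\text{ lies in }A_{s+1}\big).$$

*(c) Every chain of positive mass has $|A_0|\le d$.*

The next two lemmas say that a good plan has a low score whatever has been bought so far, and that a sequence of low scores forces a low variance.

**Lemma 3.2.** *For all $\Pi$, $T$ and $U$, we have $\sigma(T,U)\le\mathsf{EV}(T\cup U)\le\mathsf{EV}(U)$.*

**Lemma 3.3.** *If $\Pi$ is $\theta$-fair, $f$ has order at most $d$, and $\varnothing=T^0\subseteq\dots\subseteq T^t$, then*
$$\mathsf{EV}(T^t)\le\frac{d^{1/t}}{\theta}\cdot\frac1t\sum_{s=0}^{t-1}\sigma(T^s,T^{s+1}).$$

### 3.2 General Query Functions

> **Algorithm 1** (parameters: an integer $t\ge1$ and $\epsilon\in(0,1]$)
>
> 1. Draw $\lceil54n^2/\epsilon^2\rceil$ independent uniform orderings, and let $\Pi$ be uniform on this list. Set $T\leftarrow\varnothing$.
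> 2. Repeat $t$ times:
>    - Using (1), compute $\sigma_i(T,\varnothing)$ and $\sigma_i(T,\{a\})$ for all $i$ and all $a\in M_i$.
>    - Among simple plans of cost at most $C$, find a plan $U$ that minimizes $\sigma(T,U)$ within a factor $1+\epsilon/3$.
>    - Set $T\leftarrow T\cup U$.
> 3. Return $T$.

The minimization is a multiple-choice knapsack problem. The rounds are planning steps, and no output is observed until the whole plan has been chosen.

**Theorem 3.4.** *Let the objects be independent and let $f$ have order at most $d\le n$. Given the variance oracle, Algorithm 1 runs in time polynomial in the input size, $t$ and $1/\epsilon$. It returns a plan $T$ with at most $t$ procedures per object and $c(T)\le tC$. With probability at least $1-e^{-n}$,*
$$\mathsf{EV}(T)\le(1+\epsilon)\,d^{1/t}\,\mathrm{OPT}.$$
*In particular, a budget factor $O(1+\epsilon^{-1}\log d)$ suffices for the ratio $1+\epsilon$.*

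### 3.3 Conditionally Independent Sources

We now compete with $\mathrm{OPT}^*$ without listing bundles. In this subsection we make the following assumptions.

- Each $X_i$ takes at most $V$ values, with an explicit prior.
- The outputs $(Y_a)_{a\in M_i}$ are independent given $X_i$, with explicit finite likelihood tables $\ell_a(y\mid x)$.
- The query satisfies $|f|\le1$ and can be evaluated in polynomial time.

Each procedure can be bought once. We take $\Pi$ to be uniform on all orderings.

Fix the plan $T$ at the start of a round. For a value $x$ of $X_i$, let $\phi_i(x)$ be the function $P_{<i}^Tf$ with $X_i$ set to $x$. We regard it as a vector in the $L^2$ space of $(\pi,(Z_j)_{j\neq i})$. Then for $R\supseteq T$,
$$\sigma_i(T,R)=\mathbf E\,\big\|\phi_i(X_i)-\mathbf E[\phi_i(X_i)\mid Y_{R_i}]\big\|^2.\tag{2}$$

Put $D_i(x,x')=\|\phi_i(x)-\phi_i(x')\|$, which is at most $2$. Let
$$b_a(x,x')=\sum_y\sqrt{\ell_a(y\mid x)\,\ell_a(y\mid x')}\in[0,1]$$
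be the Bhattacharyya coefficient of procedure $a$. For $R\supseteq T$ and $B$ disjoint from $R$, define
$$\Phi_R(B)=\frac12\sum_i\mathbf E\Big[D_i(X_i,X_i')^2\prod_{a\in B_i}b_a(X_i,X_i')^2\Big],$$
where $X_i'$ is a conditionally independent copy of $X_i$ given $Y_{R_i}$.

The function $\Phi_R$ is a nonnegative combination of products of numbers in $[0,1]$. It is therefore non-increasing and supermodular, and can be reduced greedily. Two lemmas relate it to the score.

**Lemma 3.5.** $\Phi_R(B)\le\sigma(T,R\cup B)$.

**Lemma 3.6.** *Let $R^0=T$ and $R^{s+1}=R^s\cup B^s$ for $0\le s<K$, where $B^s$ is disjoint from $R^s$. With $L=1+\ln V$,*
$$\sigma(T,R^K)\le\frac{32}K\sum_{s=0}^{K-1}\Phi_{R^s}(B^s)+8nVe^{-K/(32L)}.$$

We replace the knapsack step of Algorithm 1 by $K$ greedy passes and obtain the following.

**Theorem 3.7.** *Suppose the objects are independent and the three assumptions above hold. For $\delta\in(0,1/2)$, a randomized algorithm runs in time polynomial in the input size and $1/\delta$, and with probability at least $1-\delta$ returns a plan $T$ with*
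$$c(T)=O\big(\log^4(nV/\delta)\big)\cdot C,\qquad \mathsf{EV}(T)\le33\,\mathrm{OPT}^*+\delta.$$

### 3.4 Applications in Fact Checking and Beyond

**Claim quality.** For the measures of Section 2.2, the variance oracle can be implemented directly.

**Corollary 3.8.** *Fix $W$ and $t$, and let the objects be independent. Suppose each perturbation reads at most $W$ objects, and its term in the quality measure can be evaluated in polynomial time. Suppose also that the joint law of $X_i$ and any $t$ of its outputs can be tabulated in polynomial time. Then for bias, duplicity and fragility, a plan with cost at most $tC$ and $\mathsf{EV}\le(1+\epsilon)W^{1/t}\,\mathrm{OPT}$ can be found in randomized polynomial time.*

The adoption claim studied in [17] has $W=8$. For that claim, three times the budget gives the ratio $2+\epsilon$, however many years and perturbations are considered.

**Tucker approximation.** A tensor in $\mathbb R^{m_1}\otimes\dots\otimes\mathbb R^{m_n}$ has *multilinear rank at most* $(k_1,\dots,k_n)$ if it lies in $U_1\otimes\dots\otimes U_n$ for some subspaces with $\dim U_i\le k_i$. Choosing $U_i$ is like choosing a procedure from an infinite menu.

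**Theorem 3.9.** *Given a tensor $F$ of order $n$, ranks $k_1,\dots,k_n$ and an integer $t\ge1$, one can deterministically compute a tensor $\widehat F$ of multilinear rank at most $(tk_1,\dots,tk_n)$ such that*
$$\|F-\widehat F\|_{\mathrm F}^2\le n^{1/t}\,\|F-G\|_{\mathrm F}^2$$
*for every $G$ of multilinear rank at most $(k_1,\dots,k_n)$. The computation uses $tn$ symmetric eigendecompositions, and a number of arithmetic operations polynomial in $t$, $n$ and the size of $F$.*

## 4 Lower Bounds

A *$(\tau,\rho)$-algorithm* is a randomized polynomial-time algorithm that has the variance oracle and, with probability at least $2/3$, returns a plan with cost at most $\tau C$ and $\mathsf{EV}\le\rho\cdot\mathrm{OPT}$. Since $\mathrm{OPT}^*\le\mathrm{OPT}$, lower bounds for such algorithms also apply to the benchmark $\mathrm{OPT}^*$. Proofs are in Appendix A.4.

Both bounds use *record instances*. Each object is a record of independent uniform signs $(X_{i,\omega})_{\omega\in\Omega}$, for a finite set $\Omega$ of fields. The query is
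$$f=|\Omega|^{-1/2}\sum_{\omega\in\Omega}\prod_{i=1}^nX_{i,\omega}.$$
Each procedure costs $1$. It *misses* a specified set of fields of its object and reveals the others. The budget is $C=n$.

The products in $f$ are orthonormal. Conditioning keeps a product if all its factors are revealed, and sends it to zero otherwise. Hence, for uniform $\omega$,
$$\mathsf{EV}_S(T)=\Pr_\omega\big[\text{for some }i\in S,\text{ every }a\in T_i\text{ misses }\omega\big].\tag{3}$$
In particular, the oracle can be implemented in polynomial time.

The first bound uses a conjecture of Chlamtáč, Dinitz and Makarychev [4, Conjecture 1.5]. We state it for randomized algorithms.

**Conjecture 4.1 (Hypergraph Dense vs. Random).** *Fix an integer $r$ and constants $0<\beta<\alpha<r-1$. Let $k=N^{\Omega(1)}$ satisfy $k^{1+\beta}\le N^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $N$ vertices:*

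- *a random hypergraph that contains each hyperedge independently with probability $N^{\alpha-(r-1)}$;*
- *an arbitrary hypergraph that has a $k$-vertex subhypergraph of average degree at least $k^\beta$.*

**Theorem 4.2.** *Assume Conjecture 4.1. For all constants $\tau\ge1$ and $\epsilon>0$, there is no $(\tau,\,n^{1/\lfloor\tau\rfloor-\epsilon})$-algorithm, even for record instances.*

Together with Theorem 3.4, this determines the optimal exponent for every constant budget factor, under the conjecture. The second bound shows that the logarithmic budget factor in Theorem 3.4 is nearly necessary.

**Theorem 4.3.** *Fix $\gamma\in(0,1)$. Unless NP has randomized quasi-polynomial-time algorithms, there is no $\big((\log n)^{1-\gamma},\,2^{(\log n)^{\gamma/2}}\big)$-algorithm, even for record instances.*

## 5 Related Work

The closest work is that of Sintos, Agarwal and Yang [17], from which we take the objective, the application and the question. Their guarantees for general queries concern exact cleaning and rest on submodularity. We know of no earlier guarantee for arbitrary queries with menus of incomparable procedures.

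Krause and Guestrin [12] select observations by information gain, which is submodular under conditional independence. Golovin, Krause and Ray [9] and Chen, Hassani and Krause [3] choose noisy tests adaptively, using surrogates defined on pairs of hypotheses. Our $\Phi_R$ is a surrogate of that kind. Their algorithms work with an explicit list of hypotheses, which here would have length $V^n$. The proof of Lemma 3.6 combines three known devices: a Hellinger supermartingale as in Hutter and Muchnik [11], posterior entropy as a potential as in Poland [15], and a median defined by the smallest majority ball as in Hsu and Sabato [10].

Splitting an error by the first unresolved coordinate is familiar from the sequentially truncated higher-order SVD [18]. Averaging such a split over orderings gives the Shapley effects of Owen [14]. Fair distributions are a one-sided form of approximately min-wise independent permutations [2]. What we add is the use of this split to compare incomparable procedures across rounds, in Lemmas 3.2 and 3.3.

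For Tucker approximation, the factor $n$ is due to De Lathauwer, De Moor and Vandewalle [5]. Fahrbach and Ghadiri [7] showed that it is tight for that algorithm, for its sequential variant, and for higher-order orthogonal iteration. Mahankali, Woodruff and Zhang [13] obtain the ratio $1+\epsilon$ for tensor trains with ranks larger by a factor $O(\epsilon^{-1}n\log n)$, and extend their method to tree networks. Their emphasis is on near-linear running time, which we do not achieve. For the Tucker format, Theorem 3.9 reaches the ratio $1+\epsilon$ with a rank factor of $O(\epsilon^{-1}\log n)$.

At $\tau=1$, the reduction behind Theorem 4.2 is close to the hardness argument for Minimum $k$-Union in [4]. The random markings in Appendix A.4 extend it to larger budgets.

## 6 Conclusion and Future Work

For independent objects, and given the variance oracle, partial cleaning admits the ratio $(1+\epsilon)n^{1/t}$ against simple plans with $t$ times the budget. Under Conjecture 4.1, this exponent cannot be improved for any constant $t$.

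It would be good to obtain the exact exponent from a worst-case assumption, and to lower the constant $33$ in Theorem 3.7 to $1+\epsilon$. Our lower bounds do not apply to Tucker approximation, where a constant rank factor might give a constant ratio. Dependent objects and adaptive plans are not treated here.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
2. A. Broder, M. Charikar, A. Frieze, M. Mitzenmacher. Min-wise independent permutations. *J. Comput. Syst. Sci.*, 2000.
3. Y. Chen, S. H. Hassani, A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334.
4. E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017. arXiv:1611.07866.
5. L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.
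6. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
7. M. Fahrbach, M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.
8. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
9. D. Golovin, A. Krause, D. Ray. Near-optimal Bayesian active learning with noisy observations. arXiv:1010.3091.
10. D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
11. M. Hutter, A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoret. Comput. Sci.*, 2007.
12. A. Krause, C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005. arXiv:1207.1394.
13. A. Mahankali, D. Woodruff, Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.
14. A. Owen. Sobol' indices and Shapley value. *SIAM/ASA J. Uncertain. Quantif.*, 2014.
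15. J. Poland. The missing consistency theorem for Bayesian learning: stochastic model selection. *ALT*, 2006.
16. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
17. S. Sintos, P. K. Agarwal, J. Yang. Selecting data to clean for fact checking: minimizing uncertainty vs. maximizing surprise. arXiv:1909.05380.
18. N. Vannieuwenhoven, R. Vandebril, K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.*, 2012.

## A Appendix

### A.1 Proofs for general query functions

**Proof of Lemma 3.1.** Define
$$Q_{i,0}=P_i^{T^0},\qquad Q_{i,s}=P_i^{T^s}-P_i^{T^{s-1}}\quad(1\le s\le t),\qquad Q_{i,t+1}=I-P_i^{T^t}.$$
By (P2), for each $i$ these are mutually orthogonal projections that sum to $I$. By (P1), projections with different $i$ commute. So the vectors
$$f_\lambda=\prod_iQ_{i,\lambda_i}f,\qquad\lambda\in\{0,\dots,t+1\}^n,$$
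are mutually orthogonal and sum to $f$.

Give mass $\|f_\lambda\|^2$ to the chain $A_s=\{i:\lambda_i>s\}$. By construction, $P_i^{T^s}$ sends $f_\lambda$ to zero if $i\in A_s$, and fixes it otherwise.

(a) The product $\prod_iP_i^{T^s}$ keeps exactly the components with $A_s=\varnothing$. Apply (P3).

(b) The operator $(I-P_i^{T^{s+1}})P_{<i}^{T^s}$ keeps exactly the components for which $i\in A_{s+1}$ and no predecessor of $i$ lies in $A_s$. Since $A_{s+1}\subseteq A_s$, this says that $i$ is the first element of $A_s$ and lies in $A_{s+1}$. These events are disjoint for different $i$, and summing gives (b).

(c) A term of $f$ that does not depend on object $i$ is fixed by $P_i^\varnothing$. It is therefore sent to zero by $Q_{i,s}$ for all $s\ge1$. If $|A_0|>d$, every term omits some object of $A_0$, so $f_\lambda=0$. ∎

**Proof of Lemma 3.2.** Apply Lemma 3.1 to the chain $\varnothing\subseteq T\subseteq T\cup U$. For $s=1$, the event in (b) implies $A_2\neq\varnothing$. By (a), this gives the first inequality for each $\pi$, and we average over $\Pi$. The second inequality follows from (a) for the chain $\varnothing\subseteq U\subseteq T\cup U$. ∎

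**Proof of Lemma 3.3.** Fix a chain of positive mass with $A_t\ne\varnothing$. By fairness, the first element of $A_s$ lies in $A_{s+1}$ with probability at least $\theta|A_{s+1}|/|A_s|$. By the inequality of arithmetic and geometric means and Lemma 3.1(c),
$$\frac1t\sum_{s=0}^{t-1}\frac{|A_{s+1}|}{|A_s|}\ge\Big(\frac{|A_t|}{|A_0|}\Big)^{1/t}\ge d^{-1/t}.$$
Now average Lemma 3.1(b) over $\pi$ and $s$, and discard the chains with $A_t=\varnothing$. This gives
$$\frac1t\sum_{s=0}^{t-1}\sigma(T^s,T^{s+1})\ge\theta\,d^{-1/t}\,\mu(A_t\ne\varnothing)=\theta\,d^{-1/t}\,\mathsf{EV}(T^t).\qquad∎$$

**Proof of Theorem 3.4.** *Fairness.* Fix $i\in A\subseteq[n]$. The number of sampled orderings in which $i$ comes first in $A$ is binomial, with mean at least $54n/\epsilon^2$. By the Chernoff bound, it falls below $1-\epsilon/3$ times its mean with probability at most $e^{-3n}$. There are at most $n2^n\le e^{2n}$ pairs $(i,A)$. So $\Pi$ is $(1-\epsilon/3)$-fair with probability at least $1-e^{-n}$.

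*The knapsack step.* For each object we must select one option, which is a procedure or nothing. Each option has a nonnegative score. Try every candidate $z$ for the largest score in an optimal selection, and discard the options of larger score.

If $z=0$, take the cheapest remaining option for each object. Otherwise, round the scores down to multiples of $\epsilon z/(3n)$. There are $O(n^2/\epsilon)$ possible rounded totals, and dynamic programming finds the least cost of attaining each. Take the least total whose cost is at most $C$. For the correct $z$, rounding loses at most $\epsilon z/3$, and $z$ is at most the optimal score. So the best feasible selection over all guesses is within a factor $1+\epsilon/3$.

*The guarantee.* Let $T^*$ be an optimal simple plan. In every round $T^*$ is feasible for the knapsack step, and $\sigma(T,T^*)\le\mathrm{OPT}$ by Lemma 3.2. Every round therefore has score at most $(1+\epsilon/3)\mathrm{OPT}$. Lemma 3.3 gives
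$$\mathsf{EV}(T)\le\frac{1+\epsilon/3}{1-\epsilon/3}\,d^{1/t}\,\mathrm{OPT}\le(1+\epsilon)\,d^{1/t}\,\mathrm{OPT}.$$
Each round adds cost at most $C$ and at most one procedure per object. The last statement follows from $d^{1/t}=e^{(\ln d)/t}$, after rescaling $\epsilon$. ∎

### A.2 Proofs for conditionally independent sources

**Proof of Lemma 3.5.** Fix $i$ and an outcome of $Y_{R_i}$, and let $p$ be the resulting posterior of $X_i$. Let $\ell_x$ be the law of $Y_{B_i}$ given $X_i=x$. By conditional independence, it does not depend on the fixed outcome. Put $m=\sum_xp(x)\ell_x$.

The variance of a random vector is half the expected squared distance between two independent copies. So, by Bayes' rule, the conditional value of (2) for the plan $R\cup B$ is
$$\frac12\sum_{x,x'}p(x)p(x')\,D_i(x,x')^2\sum_{y:\,m(y)>0}\frac{\ell_x(y)\ell_{x'}(y)}{m(y)}.$$
Let $x,x'$ be in the support of $p$. By Cauchy–Schwarz and $\sum_ym(y)=1$, the inner sum is at least
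$$\Big(\sum_y\sqrt{\ell_x(y)\ell_{x'}(y)}\Big)^2=\prod_{a\in B_i}b_a(x,x')^2.$$
Average over $Y_{R_i}$ and sum over $i$. ∎

**Proof of Lemma 3.6.** We treat one object and omit its index. Let $p_s$ be the posterior of $X$ given the outputs of $R^s$. Let $\ell_{s,x}$ be the law of the outputs of $B^s$ given $X=x$, and put $m_s=\sum_xp_s(x)\ell_{s,x}$. Define
$$b_s(x,x')=\langle\sqrt{\ell_{s,x}},\sqrt{\ell_{s,x'}}\rangle,\qquad h_s(x)=\|\sqrt{\ell_{s,x}}-\sqrt{m_s}\|_2^2,\qquad\bar h_s=\sum_xp_s(x)h_s(x).$$

*Step 1: the sum of the $h_s(X)$ is small.* Condition on $X=x$ and on the outputs of $R^s$. By Bayes' rule, the expectation of $p_{s+1}(x)^{-1/2}$ is
$$p_s(x)^{-1/2}\langle\sqrt{\ell_{s,x}},\sqrt{m_s}\rangle=p_s(x)^{-1/2}\big(1-h_s(x)/2\big)\le p_s(x)^{-1/2}e^{-h_s(x)/2}.$$
So $p_s(X)^{-1/2}\exp(\frac12\sum_{j<s}h_j(X))$ is a supermartingale. Its initial expectation is $\mathbf E\sum_x\sqrt{p_0(x)}\le\sqrt V$. Since $p_K(X)\le1$, Markov's inequality gives
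$$\Pr\Big[\sum_{s<K}h_s(X)>K/16\Big]\le\sqrt V\,e^{-K/32}.$$

*Step 2: the sum of the $\bar h_s$ is small.* Let $H_s\in[0,\ln V]$ be the entropy of $p_s$, and condition only on the outputs of $R^s$. The expected decrease in entropy is $\sum_xp_s(x)\,\mathrm{KL}(\ell_{s,x}\|m_s)$. This is at least $\bar h_s$, because $\mathrm{KL}(\ell\|m)\ge\|\sqrt\ell-\sqrt m\|_2^2$.

Since $1+H_s\le L$, the conditional expectation of $1+H_{s+1}$ is at most $(1+H_s)e^{-\bar h_s/L}$. So $(1+H_s)\exp(\frac1L\sum_{j<s}\bar h_j)$ is a supermartingale, and
$$\Pr\Big[\sum_{s<K}\bar h_s>K/16\Big]\le Le^{-K/(16L)}.$$

Let $\mathcal G$ be the event that both sums are at most $K/16$. It fails with probability at most $2Ve^{-K/(32L)}$. For all $x,x'$,
$$1-b_s(x,x')^2\le2\big(1-b_s(x,x')\big)=\|\sqrt{\ell_{s,x}}-\sqrt{\ell_{s,x'}}\|_2^2\le2h_s(x)+2h_s(x').$$
Therefore, on $\mathcal G$,
$$\frac1K\sum_{s<K}\sum_{x'}p_s(x')\big(1-b_s(X,x')^2\big)\le\frac14.\tag{4}$$

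*Step 3: an estimator.* Let $\bar p=\frac1K\sum_{s<K}p_s$. Let $\rho(x)$ be the least radius for which the closed $D$-ball around $x$ has $\bar p$-mass greater than $1/2$. Choose $\hat x$ to minimize $\rho$. It is a function of the outputs of $R^K$.

Two balls of mass greater than $1/2$ intersect, so
$$D(X,\hat x)\le\rho(X)+\rho(\hat x)\le2\rho(X).$$
The set $\{x':D(X,x')\ge\rho(X)\}$ has $\bar p$-mass at least $1/2$. By (4), on $\mathcal G$ we have
$$\Lambda:=\frac1K\sum_{s<K}\sum_{x'}p_s(x')\,D(X,x')^2\,b_s(X,x')^2\ \ge\ \frac{\rho(X)^2}4\ \ge\ \frac{D(X,\hat x)^2}{16}.$$
The conditional mean in (2) is at least as good an estimator as $\phi(\hat x)$, and $D\le2$. Hence
$$\sigma_i(T,R^K)\le\mathbf E\,D(X,\hat x)^2\le16\,\mathbf E\Lambda+8Ve^{-K/(32L)}.$$
Finally, $\mathbf E\Lambda$ is this object's contribution to $\frac2K\sum_s\Phi_{R^s}(B^s)$. Summing over objects proves the lemma. ∎

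**Proof of Theorem 3.7.** Put
$$\xi=\frac{\delta}{200n},\qquad K=\lceil32L\ln(V/\xi)\rceil,\qquad t=\lceil33\ln n\rceil.$$
We perform $t$ rounds. A round starts from the current plan $T$, sets $R\leftarrow T$, makes $K$ passes that each add a set $B$ to $R$, and ends with $T\leftarrow R$. Let $T^*$ attain $\mathrm{OPT}^*$.

*Estimating $\Phi_R$.* This function has at most $nV^2$ coefficients, namely
$$\tfrac12\Pr[X_i=x,\ X_i'=x']\,D_i(x,x')^2.$$
The probability can be estimated by sampling, because Bayes' rule gives the posterior of each object.

To estimate the distance, sample $\pi$ and two vectors $u,u'$ of values for the other objects. For a predecessor $j$ of $i$, sample $Y_{T_j}$ and draw $u_j,u_j'$ independently from the posterior. For a successor $j$, draw $u_j=u_j'$ from the prior. Then
$$D_i(x,x')^2=\mathbf E\big[(f(x,u)-f(x',u))\,(f(x,u')-f(x',u'))\big].$$
All these random variables are bounded. By Hoeffding's inequality, polynomially many samples give nonnegative coefficient estimates with total absolute error at most $\xi n$. With probability at least $1-\delta$, this holds in all $tK$ passes.

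The resulting function $\widehat\Phi$ is non-increasing and supermodular. It is within $\xi n$ of $\Phi_R$ everywhere, and $\widehat\Phi(\varnothing)\le3n$.

*One pass.* Start with $B=\varnothing$. Among procedures outside $R\cup B$ of cost at most $C$, repeatedly add one with the largest decrease in $\widehat\Phi$ per unit cost. Stop when $c(B)\ge C\ln(1/\xi)$ or no candidate remains. Then $c(B)\le C(1+\ln(1/\xi))$.

Let $B^*=T^*\setminus R$. By supermodularity and monotonicity, the individual decreases offered by the elements of $B^*\setminus B$ sum to at least the excess $\widehat\Phi(B)-\widehat\Phi(B^*)$. So, while the excess is positive, adding the chosen procedure $a$ multiplies it by at most $1-c_a/C\le e^{-c_a/C}$. If no candidate remains, then $B\supseteq B^*$. In either case the final excess is at most $3\xi n$.

Lemmas 3.5 and 3.2 give
$$\Phi_R(B^*)\le\sigma(T,R\cup T^*)\le\mathsf{EV}(R\cup T^*)\le\mathrm{OPT}^*.$$
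Therefore $\Phi_R(B)\le\mathrm{OPT}^*+5\xi n$.

*The guarantee.* By Lemma 3.6, every round has score at most $32\,\mathrm{OPT}^*+168\,\xi n$. We have $n^{1/t}\le e^{1/33}\le33/32$. Lemma 3.3 with $\theta=1$ and $d=n$ now gives
$$\mathsf{EV}(T)\le33\,\mathrm{OPT}^*+174\,\xi n\le33\,\mathrm{OPT}^*+\delta.$$
The total cost is at most $tK(1+\ln(1/\xi))\,C=O(\log^4(nV/\delta))\,C$. ∎

### A.3 Proofs for the applications

**Proof of Corollary 3.8.** Algorithm 1 queries only plans with at most $t$ procedures per object. For such a query, let $X'$ be a conditionally independent copy of $X$, given $Y_T$ and $(X_j)_{j\notin S}$. Then
$$\mathsf{EV}_S(T)=\mathbf E[f(X)^2]-\mathbf E[f(X)f(X')].$$
The pairs $(X_i,X_i')$ are independent across $i$, and their laws can be computed from the given tables. Expand each expectation into $m^2$ products of two terms. Each product involves at most $2W$ variables, so its expectation can be found by enumeration in polynomial time. Apply Theorem 3.4 with $d=\min(W,n)$. ∎

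**Proof of Theorem 3.9.** Let a procedure for mode $i$ be a subspace of $\mathbb R^{m_i}$ of dimension at most $k_i$. Let $P_i^T$ project mode $i$ onto the sum of the subspaces in $T_i$, and define $\mathsf{EV}$ by (P3) with $f=F$. Then (P1) and (P2) hold. For $d=n$, Lemma 3.1(c) is trivial, and the proofs of Lemmas 3.1–3.3 use only (P1)–(P3).

Take $\Pi$ to be uniform, and let $F_{(i)}$ be the mode-$i$ unfolding of $F$. Generate $\pi$ from independent uniform arrival times in $[0,1]$. If $i$ arrives at time $z$, each other mode precedes it independently with probability $z$. Therefore
$$\sigma_i(T,U)=\operatorname{tr}\big((I-P_i^{T\cup U})\,\Gamma_i\big),\qquad\Gamma_i=\int_0^1F_{(i)}\Big(\bigotimes_{j\ne i}\big(zP_j^T+(1-z)I\big)\Big)F_{(i)}^{\mathsf T}\,dz.$$
The integrand is a polynomial in $z$ of degree less than $n$, so $n$ evaluations determine $\Gamma_i$ exactly.

Compress the positive semidefinite matrix $\Gamma_i$ to the orthogonal complement of the current subspace of mode $i$. By Ky Fan's principle, the span of its top $k_i$ eigenvectors minimizes $\sigma_i$. If the complement has dimension less than $k_i$, take all of it. Doing this for every mode minimizes $\sigma(T,U)$ exactly over simple plans $U$.

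Any $G$ as in the statement lies in the tensor product of the subspaces of some simple plan $U^*$. So $\mathsf{EV}(U^*)\le\|F-G\|_{\mathrm F}^2$, and by Lemma 3.2 every round has score at most $\|F-G\|_{\mathrm F}^2$. After $t$ rounds, output $\widehat F=\prod_iP_i^TF$. Its multilinear rank is at most $(tk_1,\dots,tk_n)$, and Lemma 3.3 gives the error bound. ∎

### A.4 Proofs for the lower bounds

We use two standard facts. Logarithms in this subsection are to base $2$.

**Markings.** Let $E$ be a finite set, $\eta$ a power of $1/2$, and $h\ge1$ an integer. There is an explicit uniform sample space of size at most $(2\max(|E|,1/\eta))^h$ in which the elements of $E$ are *marked* $h$-wise independently, each with probability $\eta$. To construct it, embed $E$ in the smallest field of characteristic $2$ with at least $\max(|E|,1/\eta)$ elements. Pick a random polynomial of degree less than $h$, and mark the elements whose values lie in a fixed set of density $\eta$.

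**Second moment.** If pairwise independent events have probabilities summing to $\lambda>0$, their union has probability at least
$$\lambda^2/(\lambda+\lambda^2)=\lambda/(1+\lambda).\tag{5}$$

**Proof of Theorem 4.2.** Let $t=\lfloor\tau\rfloor$ and $\lambda_0=1-\tau/(t+1)>0$. Choose an integer $\beta>1/\epsilon$, and set
$$\alpha=\beta+1,\qquad r=\beta+4,\qquad k=\lfloor N^{1/(4r\beta)}\rfloor,\qquad n=k^\beta.$$
These parameters satisfy the hypotheses of Conjecture 4.1. The random hypergraph has edge probability $N^{-2}$.

Given a hypergraph, we build a record instance with $n$ objects. Each hyperedge becomes a procedure, and is placed in the menu of an independent, uniformly random object. Let $\eta$ be the power of $1/2$ in $[n^{-1/t},2n^{-1/t})$. Let $\Omega$ be a space of $2t$-wise independent markings of the vertices, with marking probability $\eta$. A procedure misses $\omega$ exactly when its hyperedge contains a vertex marked by $\omega$. The instance has size polynomial in $N$.

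*Dense case.* Some $k$ vertices contain at least $k^{\beta+1}/r=nk/r$ hyperedges. With probability at least $1-ne^{-k/r}=1-o(1)$, every menu receives one of them. Choose one such hyperedge per object. A chosen procedure can miss $\omega$ only if $\omega$ marks one of the $k$ vertices. By (3),
$$\mathrm{OPT}\le k\eta\le2n^{1/\beta-1/t}.$$

*Random case.* Suppose some $j\le\tau n$ hyperedges span fewer than $j$ vertices. Then they lie inside a set of $j$ vertices. Since $n^r\le N^{1/4}$, the probability that this happens is at most
$$\sum_{1\le j\le\tau n}N^j(j^r)^jN^{-2j}\le\sum_{j\ge1}\big(\tau^rN^{-3/4}\big)^j=o(1).$$

Assume that it does not happen, and let $T$ be any plan of cost at most $\tau n$. By Hall's theorem, we can choose a representative vertex from each hyperedge of $T$ so that all representatives are distinct.

At least $\lambda_0n$ objects have at most $t$ procedures in $T$. For each such object, consider the event that all its representatives are marked. This event has probability at least $\eta^t\ge1/n$, and it implies that every procedure of the object in $T$ misses $\omega$. The events are pairwise independent, because any two concern disjoint sets of at most $t$ vertices each. By (3) and (5),
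$$\mathsf{EV}(T)\ge\lambda_0/(1+\lambda_0).$$

*Distinguishing.* In the dense case, a $(\tau,n^{1/t-\epsilon})$-algorithm returns a plan of cost at most $\tau n$ with $\mathsf{EV}\le2n^{1/\beta-\epsilon}=o(1)$. In the random case, with high probability no such plan exists. Both the cost and $\mathsf{EV}$ can be checked in polynomial time. Running the algorithm $N$ times therefore distinguishes the two cases with high probability, which contradicts the conjecture. ∎

**Proof of Theorem 4.3.** We use the following consequence of the PCP theorem and parallel repetition [1, 16], in the regular form of [8]. There is a constant $c$ with this property. For every integer $u\ge1$, a 3SAT formula of size $N$ can be transformed, in time $N^{O(u)}$, into:

- a biregular bipartite graph with sides $I$ and $J$, where $|I|\le N^{cu}$;
- label sets $\Sigma_I$ and $\Sigma_J$ of size $2^{O(u)}$;
- a map $\psi_{iv}:\Sigma_I\to\Sigma_J$ for each edge $iv$.

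A labeling satisfies $iv$ if $\psi_{iv}$ sends the label of $i$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-u}$ fraction of them.

Set
$$u=\lceil(\log N)^{2/\gamma}\rceil,\qquad z=cu\log N,\qquad t=\lceil z^{1-\gamma}\rceil,\qquad\eta=2^{-\lceil z^{\gamma/2}\rceil-3}.$$
The objects are the elements of $I$, so $\log n\le z$. The menu of $i$ is a copy of $\Sigma_I$. A field $\omega$ consists of a vertex $v\in J$ and a $4t$-wise independent marking of $\Sigma_J$, with marking probability $\eta$. Procedure $a$ of object $i$ misses $\omega$ exactly when $iv$ is an edge and $\psi_{iv}(a)$ is marked. The instance has size quasi-polynomial in $N$.

*Satisfiable case.* Choose the procedures given by a labeling that satisfies all edges. A field at $v$ is missed only if the label of $v$ is marked, so $\mathrm{OPT}\le\eta$. The assumed algorithm then returns a plan with cost at most $tn$ and $\mathsf{EV}\le2^{z^{\gamma/2}}\eta\le1/8$.

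*Unsatisfiable case.* We show that no such plan $T$ exists. Suppose one does. By (3), every $T_i$ is nonempty. Call $i$ *light* if $|T_i|\le2t$. At least half of the objects are light.

For $v\in J$, let $\mathcal F_v$ be the family of sets $\psi_{iv}(T_i)$, over the light neighbors $i$ of $v$. Put $q=\eta^{-2t}$. Suppose $\mathcal F_v$ contains $q$ pairwise disjoint sets. The events that these sets are fully marked are pairwise independent, and each has probability at least $1/q$. By (5), at least half of the fields at $v$ are then counted in (3). Since $\mathsf{EV}(T)\le1/8$, this happens for at most a quarter of the vertices $v$. Call the other vertices *good*.

For good $v$, let $H_v$ be the union of a maximal disjoint subfamily of $\mathcal F_v$. Then $|H_v|\le2tq$, and $H_v$ meets every set of $\mathcal F_v$. Label each light $i$ uniformly from $T_i$, and each good $v$ with $H_v\neq\varnothing$ uniformly from $H_v$, all independently. Label the remaining vertices arbitrarily.

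By biregularity, at least a quarter of the edges join a light object to a good vertex. Each such edge is satisfied with probability at least $1/(2t\cdot2tq)$. So some labeling satisfies at least a $1/(16t^2q)$ fraction of the edges. However, $z\le cu^{1+\gamma/2}$, and hence
$$\log(16t^2q)=O(z^{1-\gamma/2})=O(u^{1-\gamma^2/4})=o(u).$$
For large $N$, this contradicts the bound $2^{-u}$.

Running the assumed algorithm and evaluating its plan by (3) therefore decides 3SAT in randomized quasi-polynomial time. ∎
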